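# Stable Matchings with Minimum Inequality: A Classification of Smooth Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which smooth functions of the distribution of the agents' utilities can be minimized efficiently over stable matchings. For an efficiently computable smooth objective with nonvanishing gradient, and utilities in a fixed compact interval, we prove three dichotomies. If the objective is also smooth in the utility values, the problem is solvable to any precision in polynomial time when the objective satisfies the betweenness axiom, and is NP-hard otherwise. Unless FPT = W[1], an additive FPTAS exists exactly when the objective is quasi-concave and its curvature has bounded rank. Unless P = NP, the problem is polynomial for every fixed finite set of utility values exactly when the objective is quasi-concave.

We also show that every nonzero inequality index that is smooth in both senses is NP-hard to minimize when utilities are given in binary. This covers the variance and the Theil, Atkinson and Kolm–Pollak indices, in contrast with the utility gap of Sheng and Yokoi. The algorithms apply to many-to-many markets, and the lower bounds hold for one-to-one markets.

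## 1 Introduction

A two-sided market always has a stable matching [GS62], and it may have exponentially many [IL86]. A market designer therefore needs a rule for choosing among them, and a common rule is to optimize a measure of fairness. We write $S$ and $L$ for the two sides, called students and laboratories.

The complexity of this task has mostly been settled one measure at a time. The total rank [ILG87] and the worst rank [Gus87] can be minimized in polynomial time. The difference between the total ranks of the two sides is NP-hard to minimize [Kat93], and so is a generalized Gini index whose weights are part of the input [GS18]. Faenza–Foussoul–He [FFH25] characterized the problems that can be written as a minimum cut on the rotations. This characterizes a technique, and it leaves open the complexity of objectives that fail the test.

Sheng–Yokoi [SY26] recently found a tractable objective that fails it: the *utility gap* between the best-off and the worst-off agent. When agents of both sides are compared, this objective is not even submodular. They asked which nonlinear objectives can be optimized by their approach, which rests on the chain formed by the rotations of each agent. The gap depends on only two agents, so the natural candidates are the standard inequality indices, which depend on everyone.

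In this paper, we answer the corresponding question for smooth objectives and arbitrary efficient algorithms.

### Our Contribution

We use the many-to-many model of [SY26]. A stable matching $M$ induces a distribution $\mu_M$ of utilities, and we minimize $F(\mu_M)$ for a fixed function $F$. Objectives have this form when they are anonymous and unchanged by replicating the population.

We assume that $F$ is efficiently computable and *smooth* in the population shares, and that it is *regular*, meaning that its gradient does not vanish. It is *strongly smooth* if it is also smooth in the utility values. Utilities lie in a fixed compact interval, and approximation errors are additive. Section 2 gives the precise definitions.

Our main result, Theorem 3, shows that the curvature of the level sets of $F$ decides the complexity. Every smooth regular objective has exactly one of four types.

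| Type | Example | Arbitrary precision | Error $\varepsilon$ | Fixed finite set of values |
|---|---|---|---|---|
| I: flat level sets | Nash welfare, ratios of sums | polynomial | FPTAS | polynomial |
| II: quasi-concave, curvature of bounded nonzero rank | variance, Theil, Atkinson | NP-hard if strongly smooth | FPTAS | polynomial |
| III: quasi-concave, curvature of unbounded rank | Gini coefficient | NP-hard if strongly smooth | time $2^{O(1/\varepsilon)}\mathrm{poly}$; no FPTAS unless FPT = W[1] | polynomial |
| IV: not quasi-concave | mean fourth power of pairwise gaps | NP-hard | no FPTAS unless P = NP | NP-hard for some set |

Type I is the *betweenness* axiom of decision theory [Dek86, Che89]: a mixture of two populations is rated between the two. An inequality index cannot satisfy it, since mixing two perfectly equal populations creates inequality. Accordingly, every nonzero strongly smooth inequality index is NP-hard to minimize, even without regularity (Theorem 4). This hardness uses utilities with polynomially many bits, as the FPTAS for type II would suggest.

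**Algorithm Overview.** The chain structure lets us minimize any linear function of $\mu_M$. For type I, we repeatedly minimize the linearization of $F$, and each step removes a constant fraction of the error. For type II, we show that it suffices to linearize at a distribution with a bounded number of atoms, and we enumerate these.

For the lower bounds, we build markets in which all stable matchings have nearly the same distribution. On such a market, $F$ behaves like its second-order Taylor polynomial. The first-order term can simulate any cut function. The main step is to show that any nonzero curvature, of either sign, then suffices to encode Max Cut.

**Comparison with Existing Frameworks.** The gap itself is not smooth, but adding any efficiently computable function of the minimum and maximum utility to $F$ leaves the classification unchanged. We also classify strongly smooth objectives combined with arbitrary costs on pairs. Unless P = NP, such a problem is tractable exactly when the objective is modular on the rotation poset. If only one side is counted, it is tractable exactly when the objective is submodular.

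#### Further Related Work

Csáji–Sun [CS26] reduce sums of arbitrary institutional objectives to minimum-weight stable matching, and Desai et al. [DRGG26] maximize Nash welfare over stable matchings. Both results concern objectives that are additive up to a monotone transformation. Dichotomies for valued constraint satisfaction [KZ13] allow an instance to choose the scopes of its cost functions. Here one symmetric function is applied once, to the whole population.

Several of our ingredients have antecedents in nonlinear optimization. Approximation schemes are known for the variance [Kat92] and for classes of functions of a fixed number of linear forms [GR13, MS13]. Our rank condition is local, so the forms may vary from point to point, and we prove that it is also necessary. Concave minimization of low rank is NP-hard over general polytopes [PV91, Mat96], and norm maximization is W[1]-hard in the dimension [KKW15]. Those reductions choose both the objective and the constraints, whereas ours must work for every curved objective using only stability constraints. Our use of geometrically decreasing weights follows [Mat96].

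## 2 Problem Setting

Each agent $a\in S\cup L$ has a capacity $q_a$ and a strict order $\succ_a$ on its acceptable partners. Acceptability is mutual. A *matching* $M$ is a set of acceptable pairs that respects the capacities, and $M(a)$ denotes the partner set of $a$. An acceptable pair outside $M$ *blocks* $M$ if each of its members has spare capacity or prefers the other to some current partner. A matching without blocking pairs is *stable*.

An instance also specifies a nonempty set $A\subseteq S\cup L$ and efficiently computable rational value functions $v_a$ for $a\in A$. They satisfy the consistency condition of [SY26]:

$(\star)$ $v_a(X)\ge v_a(Y)$ whenever $|X|=|Y|$ and $a$ prefers each member of $X$ to each member of $Y\setminus X$.

With $\delta_t$ denoting the point mass at $t$, let
$$\mu_M=\frac1{|A|}\sum_{a\in A}\delta_{v_a(M(a))}.$$

Fix an open interval $J$ of possible utilities, such as $(0,\infty)$. A *range* is a nondegenerate compact interval $K\subset J$ with rational endpoints. For $T\subseteq J$, let $\mathcal P(T)$ be the set of finitely supported probability measures on $T$. Let $\mathcal Z(T)$ be the space of finitely supported signed measures on $T$ with total mass zero. A measure is *rational* if its atoms and weights are rational. For $\nu\in\mathcal Z(J)$, put
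$$Z_\nu(t)=\nu((t,\infty)),\qquad \|\nu\|_W=\int|Z_\nu(t)|\,dt,\qquad \|\nu\|_1=\sum_t|\nu(t)|.$$
Thus $\|\delta_t-\delta_{t'}\|_W=|t-t'|$, and $\|\nu\|_W=O(\|\nu\|_1)$ on any fixed range.

**Definition 1 (Smoothness).** A function $F:\mathcal P(J)\to\mathbb R$ is *smooth* if the following hold.

- **(S1)** For every finite $T$, $F$ is $C^\infty$ on the closed simplex $\mathcal P(T)$. This defines symmetric multilinear derivatives $D^jF_\mu$ on $\mathcal Z(J)$.
- **(S2)** For every range $K$, there is $C$ such that, for $j\le3$, $\mu\in\mathcal P(K)$ and $\nu_i\in\mathcal Z(K)$,
$$|D^jF_\mu[\nu_1,\dots,\nu_j]|\le C\|\nu_1\|_W\|\nu_2\|_1\cdots\|\nu_j\|_1 .$$
- **(S3)** For every range $K$, the value $F(\mu)$ at a rational $\mu\in\mathcal P(K)$ can be computed to within $2^{-b}$ in time polynomial in $b$ and the size of $\mu$.

Define
$$u_\mu(t)=DF_\mu[\delta_t-\mu],\qquad U_\mu(t,t')=D^2F_\mu[\delta_t-\mu,\delta_{t'}-\mu].$$
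A smooth $F$ is *strongly smooth* if (S2) holds with $\|\cdot\|_W$ in every factor, and all the functions $u_\mu$ and $U_\mu$ are $C^\infty$. It is *regular* if, for every range $K$, there are a range $K'\supseteq K$ and $\gamma>0$ such that $\max_{K'}u_\mu-\min_{K'}u_\mu\ge\gamma$ for all $\mu\in\mathcal P(K)$.

The function $u_\mu$ is the local utility function of Machina [Mac82]. Any function $\Phi(\int\phi_1d\mu,\dots,\int\phi_kd\mu)$ built from efficiently computable $C^\infty$ functions is strongly smooth. The Gini coefficient is smooth, though not strongly smooth. Appendix A verifies the examples in the table.

**Definition 2 (Curvature and types).** A direction $\nu\in\mathcal Z(J)$ is *tangent* at $\mu$ if $DF_\mu[\nu]=0$. The *curvature* $Q_\mu$ is the quadratic form $D^2F_\mu[\nu,\nu]$ restricted to tangent directions. The *rank* $r_K$ is the supremum, over $\mu\in\mathcal P(K)$, of the dimensions of tangent subspaces of $\mathcal Z(K)$ on which $Q_\mu$ is negative definite. A smooth regular $F$ has

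- *type I* if $Q_\mu=0$ for all $\mu$;
- *type II* if it is not of type I, $Q_\mu\le0$ for all $\mu$, and every $r_K$ is finite;
- *type III* if $Q_\mu\le0$ for all $\mu$, and some $r_K$ is infinite;
- *type IV* if some $Q_\mu$ takes a positive value.

The problem $\mathrm{Min}(F)$ is, given an instance and $\varepsilon\in(0,1)$, to find an *$\varepsilon$-optimal* stable matching, that is, one whose value $F(\mu_M)$ is within $\varepsilon$ of the minimum. All utilities are assumed to lie in a fixed range $K$. Algorithmic claims hold for every $K$, and hardness claims hold for some $K$. Constants may depend on $F$ and $K$.

*Polynomial time* means polynomial in the instance size and $\log(1/\varepsilon)$. This gives an exact optimum whenever the objective values are rationals of polynomial size. An *FPTAS* runs in time polynomial in the instance size and $1/\varepsilon$. Our hardness results apply in particular to finding an exact optimum.

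**Theorem 3 (Classification).** *Let $F$ be smooth and regular.*

*(a) If $F$ has type I, then $\mathrm{Min}(F)$ is solvable in polynomial time. If $F$ is strongly smooth and has any other type, then $\mathrm{Min}(F)$ is NP-hard.*

*(b) If $F$ has type I or II, then $\mathrm{Min}(F)$ has an FPTAS. For type III, it is solvable in time $2^{O(1/\varepsilon)}$ times a polynomial in the instance size, but has no FPTAS unless FPT = W[1]. For type IV, it has no FPTAS unless P = NP.*

*(c) If $F$ has type I, II or III, then $\mathrm{Min}(F)$ is solvable in polynomial time for every fixed finite set of utility values. For type IV, it is NP-hard for some fixed finite set.*

*The lower bounds hold for one-to-one instances with $A=S\cup L$.*

**Theorem 4 (Inequality indices).** *Let $F$ be strongly smooth and not identically zero, with $F(\delta_t)=0$ for all $t\in J$. Then $\mathrm{Min}(F)$ is NP-hard, even for one-to-one instances with $A=S\cup L$.*

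## 3 Preliminaries

We need two known results. A subset of a poset is *closed* if it contains all predecessors of its elements.

**Theorem 5 (Rotation poset [BAM07, EMMM12]).** *A poset $\mathcal R$ of rotations can be computed in polynomial time such that its closed sets $X$ correspond bijectively to the stable matchings $M_X$. The matching $M_X$ is obtained from $M_\emptyset$ by applying the rotations of $X$ in order, each of which replaces a fixed set of pairs by another.*

**Theorem 6 (Chain structure [SY26, Corollary 14 and Lemma 15]).** *The rotations involving an agent $a$ form a chain $\mathcal C(a)$, and $M_X(a)$ is determined by the prefix $X\cap\mathcal C(a)$. As this prefix grows, the utility of a student does not increase and that of a laboratory does not decrease.*

Write $\mu_X=\mu_{M_X}$. A rotation $\rho\in\mathcal C(a)$ changes the utility of $a$ from a fixed value $t_{a,\rho}$ to a fixed value $t'_{a,\rho}$. Telescoping along the chains gives
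$$\mu_X=\mu_\emptyset+\sum_{\rho\in X}\nu_\rho,\qquad \nu_\rho=\frac1{|A|}\sum_{a\in A:\ \rho\in\mathcal C(a)}\bigl(\delta_{t'_{a,\rho}}-\delta_{t_{a,\rho}}\bigr).\tag{1}$$

For a smooth $F$, we have $DF_\mu[\nu]=\int u_\mu\,d\nu$ and $D^2F_\mu[\nu,\nu']=\iint U_\mu\,d\nu\,d\nu'$. By (S2), forward difference quotients of step $\lambda$ approximate $u_\mu$ and $U_\mu$ to within $O(\lambda)$. By (S3), these functions can therefore be evaluated at rational arguments to $b$ bits in polynomial time.

**Lemma 7.** *Given rational weights $w(t)$ on the utility values, $\int w\,d\mu_M$ can be minimized over stable matchings in polynomial time. Consequently, for smooth $F$, rational $\xi\in\mathcal P(K)$ and $\eta>0$, we can find a stable matching $M=\mathrm{Lin}(\xi,\eta)$ such that*
$$DF_\xi[\mu_M-\mu_{M'}]\le\eta\quad\text{for every stable matching }M',$$
*in time polynomial in the sizes of the instance and of $\xi$, and in $\log(1/\eta)$.*

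*Proof.* By (1), the first task is to find a closed set of minimum weight, which is a minimum-cut problem [Pic76]. For the second, let $w$ approximate $u_\xi$ to within $\eta/2$. ∎

## 4 Proposed Algorithms

Throughout this section, $F$ is smooth and regular.

### 4.1 Structural Observations

The first lemma turns the local sign of the curvature into a global estimate. It is a quantitative form of Crouzeix's criterion for quasi-concavity [Cro80].

**Lemma 8.** *Suppose that $F$ is not of type IV. For each range $K$, there is $\Gamma\ge1$ with the following property. Let $\mu,\mu'\in\mathcal P(K)$, $f(\lambda)=F(\mu+\lambda(\mu'-\mu))$ and $d=f'(0)$. Then*
$$f'(\lambda)\le\max\{\Gamma d,\ d/\Gamma\}\qquad(0\le\lambda\le1).$$
*For type I, we also have $f'(\lambda)\ge\min\{\Gamma d,\ d/\Gamma\}$. The same bounds hold for $F(\mu')-F(\mu)$.*

*Proof.* Put $\nu=\mu'-\mu$, and take derivatives at $\mu+\lambda\nu$. Regularity gives $e\in\mathcal Z(K')$ with $DF[e]=1$ and $\|e\|_1\le2/\gamma$. The direction $\nu-f'(\lambda)e$ is tangent, and
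$$f''(\lambda)=Q\bigl(\nu-f'(\lambda)e\bigr)+2f'(\lambda)D^2F[\nu,e]-f'(\lambda)^2D^2F[e,e].$$
By (S2), the quantities $f'$, $D^2F[\nu,e]$ and $D^2F[e,e]$ are bounded. Hence $f''\le C|f'|$ for a constant $C$.

By the comparison principle, $f'$ is at most the solution of $y'=C|y|$ with $y(0)=d$. This solution is $d\exp(C\lambda)$ for $d\ge0$ and $d\exp(-C\lambda)$ for $d\le0$. Take $\Gamma=\exp(C)$. For type I, apply the same argument to $-F$. The last claim follows by integration. ∎

The next lemma provides convenient coordinates at a curved point.

**Lemma 9.** *Fix a range $K$ and $\sigma\in\{1,-1\}$. Suppose that, at some point of $\mathcal P(K)$, the form $\sigma Q$ is positive definite on a $d$-dimensional tangent subspace of $\mathcal Z(K)$. Then there are a rational $\mu\in\mathcal P(K')$ with support $T$ and directions $e_0,\dots,e_d\in\mathcal Z(T)$ such that*
$$DF_\mu[e_0]=1,\qquad DF_\mu[e_i]=0,\qquad D^2F_\mu[e_i,e_j]=2\sigma\mathbf 1_{i=j}\qquad(1\le i,j\le d).$$
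*The measure $\mu$ is computable from $d$. The weights of the $e_i$ can be computed to $b$ bits in time $\mathrm{poly}(b)$ times a computable function of $d$.*

*Proof.* Start with the given point $\mu$ and a basis $\nu_1,\dots,\nu_d$ of the subspace. Choose $\nu_0\in\mathcal Z(K')$ with $DF_\mu[\nu_0]\ne0$, and put
$$\tilde\nu_i=\nu_i-\frac{DF_\mu[\nu_i]}{DF_\mu[\nu_0]}\,\nu_0 .$$
Consider the condition that $DF_\mu[\nu_0]\ne0$ and the matrix $(\sigma D^2F_\mu[\tilde\nu_i,\tilde\nu_j])_{i,j\ge1}$ is positive definite. By (S2), it survives small changes in the atoms and weights of all these measures. It also survives mixing a small amount of new mass into $\mu$. So we may assume that all the measures are rational and that the support of $\mu$ contains those of the $\nu_i$.

The condition consists of strict inequalities between computable numbers. A witness is therefore found by enumerating rational candidates with increasing precision. Scaling $\nu_0$ and applying Gram–Schmidt to the $\tilde\nu_i$ gives the $e_i$. ∎

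Recall that $F$ is *quasi-concave* if its value at a mixture of $\mu$ and $\mu'$ is at least $\min\{F(\mu),F(\mu')\}$. It satisfies *betweenness* if both $F$ and $-F$ are quasi-concave.

**Corollary 10.** *The function $F$ is quasi-concave if and only if it is not of type IV. It satisfies betweenness if and only if it has type I.*

*Proof.* Suppose that $F$ is not of type IV. At an interior minimizer on a segment, the derivative along the segment vanishes. By Lemma 8, the values at the endpoints are no larger, so $F$ is quasi-concave. For type IV, Lemma 9 gives $F(\mu+\lambda e_1)=F(\mu)+\lambda^2+O(\lambda^3)$ for small $\lambda$ of either sign, which violates quasi-concavity. The second claim follows by applying the first to $F$ and $-F$. ∎

We now show that bounded rank allows any distribution to be replaced by one with few atoms.

**Lemma 11.** *Suppose that $F$ is not of type IV. For every $\mu\in\mathcal P(K)$, there is $\xi\in\mathcal P(K)$ with at most $r_K+2$ atoms such that $F(\xi)=F(\mu)$ and $DF_\xi[\mu-\xi]=0$.*

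*Proof.* Let $c=F(\mu)$. By Corollary 10, the set $B=\{\zeta\in\mathcal P(\operatorname{supp}\mu):F(\zeta)\ge c\}$ is compact and convex. Write $\mu=\sum_i\lambda_i\xi_i$ as a convex combination of extreme points of $B$, with all $\lambda_i>0$.

By Lemma 8, each $DF_\mu[\xi_i-\mu]$ is nonnegative. Their weighted sum is zero, so they all vanish. Put $\xi=\xi_1$. By Lemma 8 again, $F$ is non-increasing on the segment from $\mu$ to $\xi$. Since $F(\xi)\ge c$, it is constant there. This proves both equalities.

It remains to bound the support $T$ of $\xi$. We may assume $|T|\ge3$. Let $\partial$ be the relative boundary of the simplex $\mathcal P(T)$. Since $\xi$ is extreme in $B$ and $\xi\notin\partial$, it lies outside the compact set $\operatorname{conv}(B\cap\partial)$. Hence some affine function $\psi_0$ satisfies $\psi_0<\psi_0(\xi)$ on $B\cap\partial$. By compactness, this inequality also holds on $\partial\cap\{F\ge c'\}$ for some $c'<c$. It remains true for $\psi=\psi_0+\eta\|\cdot\|_2^2$ when $\eta>0$ is small.

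Let $\zeta$ maximize $\psi$ over $\mathcal P(T)\cap\{F\ge c'\}$. Then $\zeta\notin\partial$. A strictly convex function has no interior local maximum, so $F(\zeta)=c'$. Since $F(\xi)>c'$, Lemma 8 gives $DF_\zeta[\xi-\zeta]>0$. Thus the tangent directions at $\zeta$ form a subspace of $\mathcal Z(T)$ of dimension $|T|-2$.

The second-order Lagrange condition gives a multiplier $\lambda$ with $D^2\psi+\lambda D^2F_\zeta\le0$ on this subspace. As $D^2\psi$ is positive definite, $Q_\zeta$ is definite there, and hence negative definite. Therefore $|T|-2\le r_K$. ∎

### 4.2 Algorithm Description

The first algorithm extends Dinkelbach's iteration for ratios [Din67].

> **Algorithm 1: Repeated Linearization (type I).**
> 1. Start from any stable matching $M$.
> 2. Repeat $O(\Gamma^2\log(2/\varepsilon))$ times: $M\leftarrow\mathrm{Lin}(\mu_M,\varepsilon/(4\Gamma))$.
> 3. Evaluate every matching visited to within $\varepsilon/4$, and return the best.

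For the second algorithm, divide $K$ into $q$ equal parts. Let $\mathcal N_q$ consist of the distributions on the $q+1$ endpoints that have at most $r_K+2$ atoms and whose weights are multiples of $1/q$.

> **Algorithm 2: Enumeration of Linearizations (types II and III).**
> 1. Set $q=\lceil C/\varepsilon\rceil$ for a sufficiently large constant $C$.
> 2. Compute $\mathrm{Lin}(\xi,1/q)$ for each $\xi\in\mathcal N_q$.
> 3. Evaluate every matching found to within $\varepsilon/4$, and return the best.

**Theorem 12.** *The algorithmic claims of Theorem 3 hold.*

*Proof.* Let $\mu^*$ be the distribution of an optimal stable matching.

(a) Consider a step of Algorithm 1 from $\mu$ to $\mu'$ with $\Delta=F(\mu)-F(\mu^*)\ge\varepsilon/2$. The lower bound in Lemma 8 gives $DF_\mu[\mu^*-\mu]\le-\Delta/\Gamma$. Hence
$$DF_\mu[\mu'-\mu]\le-\frac\Delta\Gamma+\frac{\varepsilon}{4\Gamma}\le-\frac{\Delta}{2\Gamma}.$$
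The upper bound in Lemma 8 now gives $F(\mu')\le F(\mu)-\Delta/(2\Gamma^2)$. Initially $\Delta=O(1)$ by (S2). So some matching visited has error below $\varepsilon/2$, and the output is $\varepsilon$-optimal.

(b) Apply Lemma 11 to $\mu^*$ to obtain $\xi$. Move its atoms to the grid, and round its distribution function down to multiples of $1/q$. This gives $\xi'\in\mathcal N_q$ with $\|\xi-\xi'\|_W=O(1/q)$. For $M=\mathrm{Lin}(\xi',1/q)$, condition (S2) yields
$$DF_\xi[\mu_M-\xi]=DF_\xi[\mu_M-\mu^*]\le DF_{\xi'}[\mu_M-\mu^*]+O(1/q)\le O(1/q).$$
By Lemma 8, $F(\mu_M)\le F(\xi)+O(1/q)\le F(\mu^*)+\varepsilon/2$. Thus Algorithm 2 is correct. We have $|\mathcal N_q|\le(q+1)^{2r_K+4}$ when $r_K$ is finite, and $|\mathcal N_q|\le\binom{2q}{q}$ in all cases. This gives the stated running times.

(c) We use the standard enumeration of the vertices of a low-dimensional projection (see [Onn10]). Let $T$ be the set of values. The vectors $|A|\mu_M$ lie in $\{0,\dots,|A|\}^T$. A vertex $y$ of their convex hull admits a vector $w$ with $\langle w,y'-y\rangle\ge1$ for all the other vectors $y'$. By Cramer's rule, $w$ can be taken integral with entries of absolute value at most $|T|!\,|A|^{|T|}$. Applying Lemma 7 to these polynomially many vectors $w$ finds every vertex. A quasi-concave function attains its minimum over a polytope at a vertex. ∎

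## 5 NP-hardness and Inapproximability

### 5.1 Markets with Prescribed Distributions

Let $V$ be a finite set, and let $R$ consist of the elements of $V$ and all unordered pairs of them. Call $X\subseteq R$ *closed* if $\{i,j\}\in X$ implies $i,j\in X$. We write $x\in\{0,1\}^V$ for the indicator vector of $X\cap V$. The following construction is a variant of the realization of posets by rotations [IL86].

**Lemma 13.** *Let $\mu$ be a rational distribution with support $T$, and let $N$ be an even integer such that $N\mu$ has integer weights. Give each $\rho\in R$ a list of $m_\rho$ moves $(t,t')$ with $t\in T$ and $t'\in J\cap\mathbb Q$, and let $\nu_\rho=\frac1N\sum(\delta_{t'}-\delta_t)$ be the sum over this list. Suppose that*
$$\sum_{\rho\in R}(2m_\rho+4)\le N\min_{t\in T}\mu(t).\tag{2}$$
*Then we can construct, in time polynomial in $N$ and the size of the data, a one-to-one instance with $N$ agents and $A=S\cup L$ whose stable matchings correspond to the closed sets $X$, with $\mu_X=\mu+\sum_{\rho\in X}\nu_\rho$.*

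*Proof.* For each $\rho$, create a gadget with students $s_{\rho,k}$ and laboratories $\ell_{\rho,k}$, indexed modulo $m_\rho+2$. Their lists are
$$s_{\rho,k}:\ \ell_{\rho,k}\succ\ell_{\rho,k+1},\qquad \ell_{\rho,k}:\ s_{\rho,k-1}\succ s_{\rho,k}.$$
For each pair $\pi\in R$ and each $i\in\pi$, add a *link* $(s_{\pi,0},\ell_{i,0})$. Each end of a link is inserted between the two original entries of the other's list. Complete the market to $N$ agents with isolated acceptable pairs.

Giving every student its first choice yields a perfect stable matching. All stable matchings cover the same agents [GS85], so they are all perfect. The students of a gadget $i\in V$ accept only its laboratories and must occupy all of them. Hence no stable matching uses a link.

Each gadget is a cycle and so has two perfect matchings. In state 0, its students get their first choices. In state 1, its laboratories do. In neither state does a pair inside the gadget block. A link $(s_{\pi,0},\ell_{i,0})$ blocks exactly when $\pi$ is in state 1 and $i$ is in state 0. Thus a choice of states is stable exactly when the gadgets in state 1 form a closed set.

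Assign the $k$th move $(t,t')$ of $\rho$, where $1\le k\le m_\rho$, to $\ell_{\rho,k}$ if $t'\ge t$, and to $s_{\rho,k}$ otherwise. This agent values its partner in state 0 at $t$ and its partner in state 1 at $t'$, which respects $(\star)$. Give all the other agents constant value functions such that $\mu_\emptyset=\mu$. This is possible by (2). ∎

We say that a polynomial
$$P(x)=P_0+\sum_iP_ix_i+\sum_{\{i,j\}}P_{ij}x_ix_j$$
on $\{0,1\}^V$ is *dominated* by a symmetric matrix $H$ if $P_{ij}\le H_{ij}$ for all $i\ne j$. In that case, put
$$c_i=P_i-\tfrac12H_{ii},\qquad c_{\{i,j\}}=P_{ij}-H_{ij}\le0 .$$
The curvature of $F$ will supply $H$, and its gradient will supply the numbers $c_\rho$. Representing a negative product term by an extra poset element goes back to Rhys [Rhy70].

**Lemma 14.** *Let $P$ be dominated by $H$, and let $\kappa,\tau>0$. Suppose that an instance from Lemma 13 satisfies, for all closed $X$,*
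$$\Bigl|F(\mu_X)-F(\mu)-\kappa\Bigl(\sum_{\rho\in X}c_\rho+\tfrac12x^{\top}Hx\Bigr)\Bigr|\le\frac{\kappa\tau}4.\tag{3}$$
*Then every $(\kappa\tau/4)$-optimal stable matching yields $x$ with $P(x)<\min P+\tau$.*

*Proof.* The expression multiplying $\kappa$ is at least $P(x)-P_0$. Equality holds when $X$ contains all pairs from $X\cap V$. Comparing with such a set for a minimizer of $P$ gives $P(x)\le\min P+3\tau/4$. ∎

### 5.2 Hardness from Nonzero Curvature

**Theorem 15.** *Let $F$ be strongly smooth. If $DF_\mu\ne0$ and $Q_\mu\ne0$ at some $\mu$, then $\mathrm{Min}(F)$ is NP-hard for one-to-one instances with $A=S\cup L$.*

*Proof.* **Choice of the base point.** Let $g=u_\mu'$ and $h=\partial_t\partial_{t'}U_\mu$. Integration by parts gives
$$DF_\mu[\nu]=\int gZ_\nu,\qquad D^2F_\mu[\nu,\nu']=\iint h(t,t')Z_\nu(t)Z_{\nu'}(t')\,dt\,dt'.\tag{4}$$
Choose a rational $t_0$ with $g(t_0)\ne0$. Put $\chi=g/g(t_0)$ and
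$$\tilde h(t,t')=h(t,t')-\chi(t)h(t_0,t')-\chi(t')h(t,t_0)+\chi(t)\chi(t')h(t_0,t_0).$$
A tangent $\nu$ satisfies $\int\chi Z_\nu=0$, so $Q_\mu(\nu)=\iint\tilde h\,Z_\nu Z_\nu$. Hence $\tilde h(t_1,t_2)\ne0$ for some rational $t_1,t_2$, which may coincide.

By strong smoothness, $g(t)$ and $h(t,t')$ are Lipschitz in $\mu$ with respect to $\|\cdot\|_W$ on each range. After a small perturbation, we may therefore assume that $\mu$ is rational and has $t_0,t_1,t_2$ in its support. Let $\sigma$ be the sign of $\tilde h(t_1,t_2)$. Fix positive rationals
$$\beta\le|\tilde h(t_1,t_2)|,\qquad \Lambda\ge\max_{i,j\in\{1,2\}}|\tilde h(t_i,t_j)|,\qquad \theta=\frac{\beta}{16\Lambda}.$$
These data depend only on $F$.

**The polynomial.** We reduce from Max Cut. Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge. Put $w_i=\theta^i$ and $\tau=\beta w_p^2/(8p^2)$. The set $V$ indexes $2p$ Boolean variables $x_i,y_i$. Write $z_i=x_i+y_i-1$, and define
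$$P=\frac\beta2\sum_iw_i^2z_i^2-\Lambda\sum_{i<j}w_iw_jz_iz_j-\tau\sum_{ij\in E(G)}(x_iy_j+y_ix_j).$$
If $z=0$, then $P$ is $-\tau$ times the size of the cut defined by $x$. Otherwise, let $i$ be the first index with $z_i\ne0$. Since $\sum_{i\le j<l}w_jw_l\le4\theta w_i^2$, we have
$$P\ge\frac\beta2w_i^2-4\Lambda\theta w_i^2-\tau p^2\ge\frac\beta4w_i^2-\frac\beta8w_p^2>0 .$$
As $\min P\le-\tau$, any assignment with $P<\min P+\tau$ defines a maximum cut.

Give each variable $\rho$ a *site* $t_\rho$ and a *size* $\omega_\rho$. These are $(t_1,w_i)$ for $x_i$ and $(t_2,\sigma w_i)$ for $y_i$. Define
$$H_{\rho\rho'}=\omega_\rho\,\omega_{\rho'}\,\tilde h(t_\rho,t_{\rho'}).$$
The coefficient of $x_iy_i$ in $P$ is $\beta w_i^2\le H_{x_iy_i}$. For two variables with indices $i\ne j$, the coefficient is at most $-\Lambda w_iw_j$, which is at most the corresponding entry of $H$. So $H$ dominates $P$.

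The resulting numbers $c_\rho$ are $O(1)$. They can be computed to $b$ bits in polynomial time, because $g$ and $h$ can be approximated by difference quotients of $u_\mu$ and $U_\mu$.

**The market.** Each $\rho\in R$ will have at most two moves, so we can choose $N=\Theta(|R|)$ satisfying the conditions of Lemma 13. Let $\eta>0$ be small, and put $\kappa=\eta^2/N^2$. The constants below do not depend on $G$ or $\eta$.

Give each $\rho\in V$ the move $(t_\rho,t_\rho+\eta\omega_\rho)$. For a pair $\rho$, set $\omega_\rho=0$ and $t_\rho=t_0$. Give every $\rho\in R$ a further move $(t_0,t_0+a_\rho)$, where $a_\rho$ is a small rational satisfying
$$u_\mu(t_\rho+\eta\omega_\rho)-u_\mu(t_\rho)+u_\mu(t_0+a_\rho)-u_\mu(t_0)=\frac{\eta^2c_\rho}{N}+O(\eta^3).\tag{5}$$
Since $g(t_0)\ne0$, bisection near $t_0$ finds such a number in time polynomial in $p$ and $\log(1/\eta)$. Expanding (5) shows that
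$$a_\rho=-\eta\,\omega_\rho\,\chi(t_\rho)+O(\eta^2).$$
Together with (4) and (5), this gives
$$DF_\mu[\nu_\rho]=\kappa c_\rho+O(\eta^3/N),\qquad \|\nu_\rho\|_W=O(\eta/N),$$
$$D^2F_\mu[\nu_\rho,\nu_{\rho'}]=\kappa\,\omega_\rho\omega_{\rho'}\tilde h(t_\rho,t_{\rho'})+O(\eta^3/N^2).$$
Since $|R|\le N$, we have $\|\mu_X-\mu\|_W=O(\eta)$. Strong smoothness bounds the remainder of the second-order Taylor expansion by $O(\eta^3)$. Writing $\mathbf x$ for the indicator vector of $X\cap V$, we obtain
$$F(\mu_X)=F(\mu)+\kappa\Bigl(\sum_{\rho\in X}c_\rho+\tfrac12\mathbf x^{\top}H\mathbf x\Bigr)+O(\eta^3).$$
Thus (3) holds for $\eta=\tau/(CN^2)$ with a sufficiently large constant $C$. We have $\log(1/\eta)=O(p)$, and all utilities lie in a fixed range. Lemma 14 completes the reduction. ∎

*Proof of Theorem 4.* Choose $\mu_0$ with $c_0=F(\mu_0)\ne0$, and a range containing its support. Let $T\supseteq\operatorname{supp}\mu_0$ be a fine finite grid in this range, with $|T|\ge3$. Since $F$ is Lipschitz and vanishes at point masses, we may assume that $|F|<|c_0|/2$ at every distribution supported on two consecutive points of $T$.

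On the relative interior $\Omega$ of $\mathcal P(T)$, the function $F$ takes every value strictly between $c_0/2$ and $c_0$. By Sard's theorem, one such value $c$ is a regular value of $F|_\Omega$. Let $\Sigma$ be a connected component of the hypersurface $\{F=c\}$ in $\Omega$. By Theorem 15, it suffices to show that $Q_\mu\ne0$ for some $\mu\in\Sigma$.

Suppose otherwise. Then the second fundamental form of $\Sigma$ vanishes, so $\Sigma$ lies in a hyperplane $\Pi=\{\mu:\sum_ta_t\mu(t)=0\}$ with $a\ne0$. It is open and closed in the convex set $\Pi\cap\Omega$, and hence equals it.

As $\Pi$ meets $\Omega$, the coefficients $a_t$ take both signs. So there are consecutive $t,t'\in T$ with $a_ta_{t'}\le0$, and $\Pi$ contains a distribution supported on $\{t,t'\}$. This distribution is in the closure of $\Sigma$, so its value is $c$. This contradicts $|c|>|c_0|/2$. ∎

### 5.3 Hardness with Polynomial Precision

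The previous reduction changes a few utilities by tiny amounts. We now move many agents between fixed utility values, which does not require strong smoothness.

**Lemma 16.** *Let $F$ be smooth and regular, and take $\sigma,d,\mu,T$ as in Lemma 9. Let $w_i\in\mathbb Z^d$ for $i\in V$, and let $P$ be an integer polynomial dominated by $H_{ij}=2\sigma\langle w_i,w_j\rangle$. Put $B=|R|+\sum_i\|w_i\|_1+\sum_\rho|c_\rho|$. We can construct a one-to-one instance with $A=S\cup L$ and values in $T$, together with $\varepsilon>0$, such that every $\varepsilon$-optimal stable matching yields a minimizer of $P$. Both $1/\varepsilon$ and the construction time are at most a fixed polynomial in $B$ times a computable function of $d$.*

*Proof.* Constants in this proof may depend computably on $d$. Let $\eta=1/(CB^3)$ with $C$ large. Let $N$ be the least even integer with $N\ge\eta^{-3}$ and $N\mu$ integral. Set $w_\rho=0$ for pairs $\rho$. By rounding, choose $\nu_\rho\in\mathcal Z(T)$ with weights in $\frac1N\mathbb Z$ such that
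$$\Bigl\|\nu_\rho-\eta\sum_{l=1}^dw_{\rho,l}\,e_l-\eta^2c_\rho e_0\Bigr\|_1=O(\eta^3).$$
Each $\nu_\rho$ is the sum of $N\|\nu_\rho\|_1/2$ moves within $T$. The total number of moves is $O(NB\eta)$, so (2) holds for large $C$. Taylor's formula and Lemma 9 give
$$F(\mu_X)=F(\mu)+\eta^2\Bigl(\sum_{\rho\in X}c_\rho+\tfrac12x^{\top}Hx\Bigr)+O(B^3\eta^3).$$
For large $C$, this is (3) with $\kappa=\eta^2$ and $\tau=1$. Since $P$ is integer-valued, Lemma 14 proves the claim with $\varepsilon=\eta^2/4$. ∎

**Theorem 17.** *Let $F$ be smooth and regular, and consider one-to-one instances with $A=S\cup L$. If $F$ has type IV, then $\mathrm{Min}(F)$ is NP-hard for a fixed finite set of values and polynomially bounded $1/\varepsilon$. If $F$ has type III, then $\mathrm{Min}(F)$ has no FPTAS unless FPT = W[1].*

*Proof.* Both reductions are from Clique. Let $G$ be a graph on $\{1,\dots,p\}$ with at least one edge, and let $k$, with $3\le k\le p$, be the required clique size.

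For type IV, use Lemma 16 with $\sigma=1$ and $d=1$, so that $T$ is fixed. Take one variable for each vertex, let $w_i=p$, and put
$$P(x)=p^2\Bigl(\sum_ix_i-k\Bigr)^2-\sum_{ij\in E(G)}x_ix_j .$$
This polynomial is dominated by $H_{ij}=2p^2$. Its minimizers are the sets of $k$ vertices that span the most edges. This proves the first claim.

For type III, fix $K$ with $r_K=\infty$, and use Lemma 16 with $\sigma=-1$ and $d=k$. All values then lie in the fixed range $K'$. List the ordered pairs of adjacent vertices as $(\alpha(l),\alpha'(l))$ for $l=0,\dots,q$.

For each $1\le i<j\le k$, introduce a block of variables $x^{ij}_1,\dots,x^{ij}_q$. Call an assignment *valid* if every block is non-increasing. A valid block with $l$ ones selects the $l$th ordered pair. For any function $\phi$, the affine form
$$[\phi]^{ij}=\phi(0)+\sum_{l=1}^q\bigl(\phi(l)-\phi(l-1)\bigr)x^{ij}_l$$
equals the value of $\phi$ at the selected index. Define the affine forms
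$$a_{ij}=[\alpha]^{ij},\qquad a_{ji}=[\alpha']^{ij},\qquad b_{ij}=[\alpha^2]^{ij},\qquad b_{ji}=[\alpha'^2]^{ij},$$
and let
$$P=\sum_{i=1}^k\Bigl((k-1)\sum_{j\ne i}b_{ij}-\Bigl(\sum_{j\ne i}a_{ij}\Bigr)^2\Bigr)+\Lambda\sum_{i<j}\sum_{l=1}^{q-1}x^{ij}_{l+1}\bigl(1-x^{ij}_l\bigr).$$
Here $\Lambda$ is one more than the sum of the absolute values of the coefficients of the first part. Thus $P\ge1$ on invalid assignments.

For each variable, let its vector $w$ list its coefficients in the $k$ forms $\sum_{j\ne i}a_{ij}$. The product terms of the first part of $P$ are exactly those prescribed by $H$, and those of the second part are negative. Hence $H$ dominates $P$, and $B$ is polynomial in $p$.

On a valid assignment, $b_{ij}=a_{ij}^2$, and so
$$P=\sum_i\ \sum_{j<j':\ j,j'\ne i}(a_{ij}-a_{ij'})^2 .$$
This vanishes exactly when, for each $i$, all the $a_{ij}$ name a single vertex. These $k$ vertices are then pairwise adjacent, and every $k$-clique arises in this way. An FPTAS would therefore decide Clique in time $f(k)\,\mathrm{poly}(p)$ for a computable $f$, which implies FPT = W[1] [DF95]. ∎

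Theorems 12, 15 and 17 together prove Theorem 3.

## 6 Comparison with Existing Frameworks

### 6.1 Relation to the Utility Gap

The difference and ratio objectives of [SY26] are functions of the two extreme utilities. Such functions can be added to a smooth objective without affecting its complexity.

**Corollary 18.** *Let $\Psi$ be a polynomial-time computable rational-valued function. Theorems 3 and 4 remain true, with the same conditions on $F$, for the objective*
$$F(\mu_M)+\Psi\Bigl(\min_{a\in A}v_a(M(a)),\ \max_{a\in A}v_a(M(a))\Bigr).$$

*Proof.* Enumerate the polynomially many choices of a worst-off agent, a best-off agent and their utilities. Each choice confines every agent's utility to an interval. By Theorem 6, this amounts to forcing and forbidding rotations, as in [SY26]. Lemma 7 holds for the resulting family of matchings, and the proof of Theorem 12 uses nothing else about the feasible set.

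In the reductions, add two atoms of small weight when perturbing the base distribution, one below and one above all the others. No move involves or passes these atoms. The extreme utilities, and hence the term $\Psi$, are then constant. ∎

### 6.2 Relation to Minimum Cuts and Submodular Function Minimization

The minimum-cut and submodular frameworks discussed in [FFH25, SY26] both allow arbitrary costs on pairs to be added to the objective. Among strongly smooth objectives, they account for all tractable cases that allow this.

**Theorem 19.** *Let $F$ be strongly smooth, and put $h_\mu=\partial_t\partial_{t'}U_\mu$. Consider minimizing $F(\mu_M)+\sum_{e\in M}c(e)$, where the rational costs $c$ are part of the input.*

*(i) For general $A$, the problem is solvable in polynomial time if $F$ is affine, and is NP-hard otherwise.*

*(ii) For $A\subseteq L$, and likewise for $A\subseteq S$, it is solvable in polynomial time if $h_\mu\le0$ for all $\mu$, and is NP-hard otherwise.*

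*In the tractable cases, the objective is respectively modular and submodular on the closed sets of rotations.*

*Proof.* The cost term is modular by Theorem 5. If $F$ is affine, then $F(\mu_X)$ is modular by (1), and we solve a minimum-weight closure problem.

Suppose that $A$ lies on one side and $h_\mu\le0$. By Theorem 6, the functions $Z_{\nu_\rho}$ are all nonnegative or all nonpositive. For closed $X,Y$, put $\nu=\mu_X-\mu_{X\cap Y}$ and $\nu'=\mu_Y-\mu_{X\cap Y}$. By (1) and (4),
$$F(\mu_{X\cup Y})+F(\mu_{X\cap Y})-F(\mu_X)-F(\mu_Y)=\int_0^1\!\!\int_0^1D^2F_{\mu_{X\cap Y}+\lambda\nu+\lambda'\nu'}[\nu,\nu']\,d\lambda\,d\lambda'\le0 .$$
Evaluate the objective to within $\eta$, and add $2\eta|X|\,|\mathcal R\setminus X|$. For incomparable $X,Y$, the added term contributes a slack of at least $4\eta$, so the resulting rational function is exactly submodular. Minimizing it over the closed sets [Sch00] gives error $O(\eta|\mathcal R|^2)$, and we choose $\eta$ accordingly.

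If $F$ is not affine, then (4) gives $h_\mu(t_1,t_2)\ne0$ for some $\mu,t_1,t_2$. Repeat the proof of Theorem 15 with $h$ in place of $\tilde h$, omitting the compensating moves at $t_0$. Instead, put the cost $\kappa c_\rho-DF_\mu[\nu_\rho]$, computed to within $\eta^3/N$, on one pair used in state 1 of gadget $\rho$. The same estimates hold for the total objective, which proves (i).

For (ii), we can choose $h_\mu(t_1,t_2)>0$. All moves then increase a utility and are assigned to laboratories. Add isolated pairs until $|L|=N$, take $A=L$, and choose the constant values so that $\mu_\emptyset=\mu$. For $A=S$, negate all the sizes $\omega_\rho$, which leaves $H$ unchanged. ∎

For example, the variance has $h_\mu=-2$. It can therefore be minimized in polynomial time among the agents of one side, while it is NP-hard to minimize among all agents. Sheng–Yokoi observed that comparing both sides destroys the submodularity of the gap. For the variance, it destroys tractability as well.

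## 7 Conclusion

We classified smooth regular objectives on stable matchings by the curvature of their level sets. Within this class, and under the stated complexity assumptions, linearizing the objective and computing minimum cuts gives an FPTAS whenever one exists. For strongly smooth objectives, it also gives a polynomial-time algorithm whenever one exists.

Two questions remain open. The first is to extend the classification to general piecewise smooth objectives. The second is to classify the one-sided problem without pair costs, where submodularity is sufficient but not necessary, as the objectives of type I show.

## Appendix A Omitted Examples

We take $J=(0,\infty)$ and write $m=\int t\,d\mu$. All parameters are fixed rationals, and all auxiliary functions are efficiently computable and $C^\infty$.

**Example 20 (Type I).** Let $F=\int\phi\,d\mu\big/\int\psi\,d\mu$, where $\psi>0$ and $\phi/\psi$ is not constant. The function $u_\mu=(\phi-F(\mu)\psi)/\int\psi\,d\mu$ is nonzero and has mean zero under $\mu$, so it is not constant. By compactness, $F$ is regular. Its level sets are hyperplanes, so it has type I. Composing with a function whose derivative does not vanish preserves this type. This covers the power means, Nash welfare and their negatives.

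**Example 21 (Type II).** Each index below has the form $F=\Phi(m,y)$ with $y=\int\phi\,d\mu$, where $\phi''>0$ and $\Phi_y>0$. Its level set $F=c$ is a graph $y=\psi_c(m)$.

| Index | $\phi(t)$ | $\psi_c(m)$ |
|---|---|---|
| variance | $t^2$ | $c+m^2$ |
| mean logarithmic deviation | $-\log t$ | $c-\log m$ |
| Theil | $t\log t$ | $cm+m\log m$ |
| generalized entropy, $\alpha\ne0,1$ | $t^\alpha/(\alpha(\alpha-1))$ | $(1+\alpha(\alpha-1)c)\,\phi(m)$ |
| Kolm–Pollak, $\alpha>0$ | $e^{-\alpha t}$ | $e^{\alpha(c-m)}$ |

Since $u_\mu''=\Phi_y\phi''$ is bounded away from zero on each range, $F$ is regular. Differentiating $\Phi(m,\psi_c(m))=c$ twice gives
$$Q_\mu(\nu)=-\Phi_y\,\psi_c''(m)\Bigl(\int t\,d\nu\Bigr)^2 .$$
In every row, $\psi_c''>0$. In the fourth row, this holds because $1+\alpha(\alpha-1)c=\int(t/m)^\alpha d\mu>0$. The functions $1,t,\phi$ are linearly independent, so some tangent $\nu$ has $\int t\,d\nu\ne0$. Hence these indices have type II and rank one. The Atkinson indices are transformations, with positive derivative, of the second and fourth rows, and so have the same type.

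**Example 22 (Type III).** The Gini coefficient is $F=\frac1{2m}\iint|t-t'|\,d\mu\,d\mu$. Its kernel is Lipschitz in each variable, which gives (S2). Up to an affine function, $u_\mu(t)=\frac1m\int|t-t'|\,d\mu(t')$. The slopes of $u_\mu$ to the left and right of $K$ therefore differ by $2/m$, so $F$ is regular. Using $\iint|t-t'|\,d\nu\,d\nu=-2\int Z_\nu^2$, we obtain
$$Q_\mu(\nu)=-\frac2m\int Z_\nu^2 .$$
This form is negative definite on the whole tangent space, so $F$ has type III.

**Example 23 (Type IV).** Let $F=\iint(t-t')^4\,d\mu\,d\mu=2m_4-8m_1m_3+6m_2^2$, where $m_j$ is the $j$th moment. Each $u_\mu$ is a quartic with leading coefficient 2, so $F$ is regular. Choose $\nu\in\mathcal Z(J)$ with $m_1(\nu)=m_3(\nu)=0$ and $m_2(\nu)=1$, and choose $m_4(\nu)$ to make $\nu$ tangent. Then $Q_\mu(\nu)=12>0$, so $F$ has type IV.
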